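# Order-reversing involutions for twisted costs on compact connected spaces, and the characterization of the $c$-transform

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $c\ge 0$ be a continuous symmetric cost on a compact connected metric space, which vanishes exactly on the diagonal and satisfies a twist condition near it. An example is $d^p$, $p>1$, on any closed connected Riemannian manifold. We prove that every order-reversing involution on the $c$-convex functions is the $c$-transform, up to an additive constant and a symmetry of $c$. Among such costs, the order alone determines the space and the cost, up to scale. When the symmetry of $c$ is dropped, we find the form of every order isomorphism, and we exhibit a duality which is not the transform of any kernel.

## 1. Introduction

Artstein-Avidan and Milman [AM1] proved that, up to linear terms, the Legendre transform is the only order-reversing involution on the lower semi-continuous convex functions on $\mathbb R^n$. They proposed these two properties as the definition of a duality, and observed that in each class they examined the definition forces a concrete formula. The natural setting in which to look for a general theorem behind this observation is the $c$-transform of optimal transport, see [Vi]. In this paper we prove such a theorem on compact connected spaces.

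Let $X$ be a compact connected metric space with more than one point. A *cost* is a continuous function $c:X\times X\to[0,\infty)$ which vanishes exactly on the diagonal. We call $c$ *admissible* if the diagonal has a neighborhood $N$ such that, for all $(x,y)\in N$:

- **(T1)** for $y'\ne y$, the function $c(\cdot,y')-c(\cdot,y)$ does not attain its minimum at $x$;
- **(T2)** for $x'\ne x$, the function $c(x',\cdot)-c(x,\cdot)$ does not attain its minimum at $y$.

This is a form of the usual twist condition, stated without derivatives and required only near the diagonal. On a closed connected manifold it holds for every cost which is $C^2$ near the diagonal and has invertible mixed Hessian on it. It also holds for $d^p$ with $p>1$ and any Riemannian distance $d$ (Lemma 9).

The functions $A_{y,t}=t-c(\cdot,y)$ will be called *basic*. Let $\mathrm{Cvx}(c)$ be the class of real-valued functions which are suprema of basic functions. The $c$-transform is

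$$(\mathcal L\phi)(y)=\sup_x\big(-c(x,y)-\phi(x)\big).$$

For $c=|x-y|^2/2$ on $\mathbb R^n$, adding $|x|^2/2$ to all functions turns this formula into the Legendre transform. When $c$ is *symmetric*, that is $c(x,y)=c(y,x)$, the map $\mathcal L$ is an order-reversing involution on $\mathrm{Cvx}(c)$.

**Theorem 1.** *Let $c$ be a symmetric admissible cost, and let $\mathcal T:\mathrm{Cvx}(c)\to\mathrm{Cvx}(c)$ satisfy*

1. *$\mathcal T\mathcal T\phi=\phi$ for all $\phi$,*
2. *$\mathcal T\phi\ge\mathcal T\psi$ whenever $\phi\le\psi$.*

*Then there are $C\in\mathbb R$ and a homeomorphism $u$ of $X$, with $u^2=\mathrm{id}$ and $c(ux,uy)=c(x,y)$, such that*

$$(\mathcal T\phi)(x)=(\mathcal L\phi)(ux)+C .$$

An *order isomorphism* is a bijection $\mathcal F$ with $\phi\le\psi\iff\mathcal F\phi\le\mathcal F\psi$. The second theorem says that the ordered set $\mathrm{Cvx}(c)$ determines the cost.

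**Theorem 2.** *Let $c,c'$ be symmetric admissible costs on $X,X'$, and let $\mathcal F:\mathrm{Cvx}(c)\to\mathrm{Cvx}(c')$ be an order isomorphism. Then there are $\lambda>0$, $C\in\mathbb R$ and a homeomorphism $u:X\to X'$ such that*

$$c'(ux,uy)=\lambda c(x,y),\qquad \mathcal F\phi=\lambda\,\phi\circ u^{-1}+C .$$

In particular, a closed connected Riemannian manifold is determined up to scale by the order on the Kantorovich potentials of its quadratic cost. Non-symmetric costs are treated in Section 6. There a new phenomenon appears: an order isomorphism may move each level of an epigraph along a flow of symmetries of the cost.

Characterizations of this kind are known for convex bodies [Gr], [BS], for non-negative convex functions vanishing at the origin [AM2], for convex functions on convex domains [AFM], and in Banach spaces [IRS], [CL]. All of these concern linear convexity. It is shown in [ASW] that order-reversing quasi-involutions on sets are induced by costs, which leaves open how many dualities a given class has.

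The closest earlier work is that of Aubin-Frankowski and Gaubert [AG]. They study order isomorphisms through irreducible elements. For $c$-convex functions on compact spaces they describe those isomorphisms *which commute with the addition of constants*, and Lemmas 3 and 5 below follow their approach. Our contribution is to remove this assumption, which is absent from [AM1]. It does not hold automatically for general costs, as Remark 11 and Example 14 show.

The method of [AM1] is not available here. In $\mathbb R^n$ two comparable affine functions differ by a constant, whereas on a compact space any two basic functions become comparable after a shift. Nor is there a fundamental theorem of affine geometry to appeal to. We show instead that $\mathrm{Cvx}(c)$ has no non-trivial lattice quotients (Section 3). This forces its automorphisms to be equicontinuous, and the addition of constants is then located in the center of a locally compact group (Section 4).

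## 2. First observation: Basic and delta-type functions are preserved

In this section $c$ is any cost. Put $m=\max c$ and $c^*(x,y)=c(y,x)$. Let $\mathcal L^*$ be the $c^*$-transform, and let $\|\cdot\|$ be the supremum norm.

We recall some standard facts. The members of $\mathrm{Cvx}(c)$ are equicontinuous and have oscillation at most $m$. The constants belong to the class. A bounded function $\phi$ belongs to it if and only if $\phi=\mathcal L^*\mathcal L\phi$. Hence the class is closed under uniform limits, and its closed bounded subsets are compact. Also, $\mathcal L:\mathrm{Cvx}(c)\to\mathrm{Cvx}(c^*)$ is an order-reversing bijection with inverse $\mathcal L^*$. The supremum in $\mathcal L^*\mathcal L\phi$ is attained, so at each point $x$ there is a *supporting* basic function $A\le\phi$ with $A(x)=\phi(x)$.

Write $\phi\vee\psi=\max(\phi,\psi)$, and let $\phi\wedge\psi$ be the largest member of the class below $\min(\phi,\psi)$. Both operations are monotone and commute with adding a constant to both arguments. Therefore

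$$\|\phi\vee\chi-\psi\vee\chi\|\le\|\phi-\psi\|,\qquad \|\phi\wedge\chi-\psi\wedge\chi\|\le\|\phi-\psi\|. \tag{1}$$

The role of the delta-type functions of [AM1] is played by

$$D_{x,s}=\mathcal L^*\big(-s-c(x,\cdot)\big)=s+\max_y\big(c(x,y)-c(\cdot,y)\big).$$

They satisfy $D_{x,s}(x)=s$ and $s+c(x,\cdot)\le D_{x,s}\le s+m$. For $\phi\in\mathrm{Cvx}(c)$,

$$\phi\le D_{x,s}\iff \mathcal L\phi\ge -s-c(x,\cdot)\iff \phi(x)\le s. \tag{2}$$

Call $\phi$ *$\vee$-irreducible* if $\phi=\phi_1\vee\phi_2$ implies $\phi\in\{\phi_1,\phi_2\}$. Define $\wedge$-irreducibility in the same way.

**Lemma 3.** *The $\vee$-irreducible elements are exactly the $A_{y,t}$, and the $\wedge$-irreducible elements are exactly the $D_{x,s}$. Each family is parametrized homeomorphically by $X\times\mathbb R$.*

*Proof.* Let $A_{y,t}=\phi_1\vee\phi_2$, where we may assume $\phi_1(y)=t$. Let $A_{y',t'}$ support $\phi_1$ at $y$. Then $t'-c(y,y')=t$. Evaluating $A_{y',t'}\le A_{y,t}$ at $y'$ gives $t'\le t-c(y',y)$. Thus $(y',t')=(y,t)$, and $\phi_1=A_{y,t}$.

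Conversely, let $\phi$ be $\vee$-irreducible. For closed non-empty $F\subset X$ put $\phi_F=\sup_{y\in F}(-c(\cdot,y)-\mathcal L\phi(y))$, so that $\phi=\phi_X$. If $\phi=\phi_F$ and $F$ is a finite union of closed non-empty sets, then $\phi=\phi_{F'}$ for one of these sets $F'$. We thus obtain nested closed sets $F_k$, shrinking to a point $y$, with $\phi=\phi_{F_k}$. By continuity, $\phi=-c(\cdot,y)-\mathcal L\phi(y)$.

The map $(y,t)\mapsto A_{y,t}$ is continuous, injective and proper, so it is a homeomorphism onto its image. The assertions about $D_{x,s}$ follow by applying all this to $c^*$ and using the isometry $\mathcal L^*$. $\square$

**Lemma 4.** *An order isomorphism $\mathcal F:\mathrm{Cvx}(c)\to\mathrm{Cvx}(c')$ is a homeomorphism. There is a homeomorphism $U:X\times\mathbb R\to X'\times\mathbb R$ such that*

$$\mathcal FD_{x,s}=D'_{U(x,s)},\qquad \operatorname{epi}\mathcal F\phi=U(\operatorname{epi}\phi). \tag{3}$$

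*Proof.* The sequences $\mathcal F(\phi+1/k)$ and $\mathcal F(\phi-1/k)$ are monotone, bounded and equicontinuous. They converge uniformly to their greatest lower bound and least upper bound in the class, respectively. Both of these equal $\mathcal F\phi$. So $\mathcal F$ is continuous at $\phi$, and the same argument applies to $\mathcal F^{-1}$. The rest follows from Lemma 3 and (2). $\square$

**Lemma 5.** *Let $\mathcal F$ be an order isomorphism with $\mathcal F(\phi+t)=\mathcal F\phi+\lambda t$ for some $\lambda>0$ and all $\phi,t$. Then there are homeomorphisms $u,v:X\to X'$ and continuous functions $a,b$ on $X$ such that*

$$(\mathcal F\phi)(ux)=\lambda\phi(x)+a(x), \tag{4}$$

$$c'(ux,vy)=\lambda c(x,y)-a(x)+b(y). \tag{5}$$

*Conversely, whenever (5) holds, (4) defines an order isomorphism.*

*Proof.* By Lemmas 3 and 4, $\mathcal FD_{x,s}=D'_{ux,\lambda s+a(x)}$ and $\mathcal FA_{y,t}=A'_{vy,\lambda t+b(y)}$, with $u,v,a,b$ as stated. Now (3) gives (4), and (4) applied to $A_{y,0}$ gives (5). Conversely, under (5) the map (4) carries the basic functions onto the basic functions, and it respects suprema. $\square$

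We call such isomorphisms *standard*. A homeomorphism $u$ which occurs in (5) with $c'=c$ and $\lambda=1$ is a *symmetry* of $c$.

## 3. Second observation: The class has no quotients

A *congruence* is an equivalence relation $\equiv$ on $\mathrm{Cvx}(c)$ such that $\phi\equiv\psi$ implies $\phi\vee\chi\equiv\psi\vee\chi$ and $\phi\wedge\chi\equiv\psi\wedge\chi$ for all $\chi$. If $\phi\equiv\psi$ and $\phi\le\chi\le\psi$, then $\chi=\chi\wedge\psi\equiv\chi\wedge\phi=\phi$. So a congruence class contains everything between any two of its members.

**Theorem 6.** *Let $c$ be an admissible cost. A congruence on $\mathrm{Cvx}(c)$ which identifies two different functions identifies all functions.*

Admissibility enters the paper only through this theorem. The proof spreads an identification by alternately moving $x$ and $y$. It is a continuous analogue of the description of congruences of finite lattices by arrow relations [GW].

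*Proof.* Let $\mathcal C$ be the set of triples $(x,y,s)$ for which there are $\phi\equiv\psi$ with

$$\phi(x)<s,\qquad \psi>s+c(x,y)-c(\cdot,y)\ \text{ everywhere}. \tag{6}$$

This set is non-empty. Indeed, take $\phi\equiv\psi$ and $x,s$ with $\phi(x)<s<\psi(x)$, and choose $y$ so that some $A_{y,t}$ supports $\psi$ at $x$.

**Step One.** *If $(x,y,s)\in\mathcal C$ and $(x',y)\in N$, then $(x',y,s+c(x,y)-c(x',y))\in\mathcal C$.*

Take $\phi,\psi$ as in (6), and let $A=s+c(x,y)-c(\cdot,y)$. We claim that $(A\wedge\phi)(x')<A(x')$. Otherwise a basic function $A_{y',t'}$ supporting $A\wedge\phi$ at $x'$ lies below $A$ and agrees with it at $x'$. Then $c(\cdot,y')-c(\cdot,y)$ is minimal at $x'$, so $y'=y$ by (T1). Hence $A=A_{y',t'}\le\phi$, contradicting $\phi(x)<s=A(x)$.

For small $\eta>0$ we have $A+\eta\le\psi$, and therefore $(A+\eta)\wedge\phi\equiv A+\eta$. By the claim and (1), the first of these functions is smaller than $A(x')$ at $x'$ if $\eta$ is small. The second exceeds $A$ everywhere. This is (6) for the triple $(x',y,A(x'))$.

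**Step Two.** *If $(x,y,s)\in\mathcal C$ and $(x,y')\in N$, then $(x,y',s)\in\mathcal C$.*

Take $\phi,\psi$ as in (6). Let $D=D_{x,s}$ and $A'=s+c(x,y')-c(\cdot,y')$, so that $A'\le D$. Equality at a point $x'$ means that $c(x',\cdot)-c(x,\cdot)$ is minimal at $y'$, which forces $x'=x$ by (T2). At $x$ we have $\psi(x)>s=A'(x)$. Thus $D\vee\psi>A'$ everywhere.

For small $\eta>0$, compactness gives $(D-\eta)\vee\psi>A'$, and (2) gives $\phi\le D-\eta$. Hence $D-\eta\equiv(D-\eta)\vee\psi$. This pair satisfies (6) for $(x,y',s)$.

**Step Three.** *The set $\Delta=\{(x,s):(x,x,s)\in\mathcal C\}$ is all of $X\times\mathbb R$.*

By Step One, $\Delta$ is non-empty. Put $e(x,y)=c(x,y)+c(y,x)$, and choose $\delta>0$ such that $e(x,y)<\delta$ implies $(x,y),(y,x)\in N$. Let $(y,s)\in\Delta$ and $e(x,y)<\delta$. Applying Steps One and Two in the two possible orders gives

$$(x,s-c(x,y))\in\Delta,\qquad (x,s+c(y,x))\in\Delta. \tag{7}$$

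Using (7) again to return from $x$ to $y$, we get $(y,s\pm e(x,y))\in\Delta$.

Since $X$ is connected and is not a point, $e(\cdot,y)$ takes all sufficiently small positive values. So each fiber of $\Delta$ over $X$ is either empty or all of $\mathbb R$. By (7), the same alternative holds at $x$ and at $y$ whenever $e(x,y)<\delta$. The claim follows from the connectedness of $X$.

**Step Four.** *All constants are congruent.*

Fix $s$. For each $x$ choose $\phi_x\equiv\psi_x$ with $\phi_x(x)<s$ and $\psi_x>A_{x,s}$. Since $A_{x,s}<s$ away from $x$, the function $A_{x,s}\wedge\phi_x$ is smaller than $s$ everywhere. Choose $\varepsilon_x>0$ with

$$\psi_x\ge A_{x,s}+2\varepsilon_x,\qquad A_{x,s}\wedge\phi_x\le s-3\varepsilon_x .$$

Then choose a neighborhood $F_x$ of $x$ such that $B_x=\sup_{y\in F_x}A_{y,s}$ is at most $A_{x,s}+\varepsilon_x$. For $0<\eta\le\varepsilon_x$ we have $B_x+\eta\le\psi_x$, and so, using (1),

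$$B_x+\eta\ \equiv\ (B_x+\eta)\wedge\phi_x\ \le\ s-\eta .$$

Finitely many $F_x$ cover $X$, and the maximum of the corresponding $B_x$ is the constant $s$. Taking maxima, we see that for small $\eta$ the constant $s+\eta$ is congruent to a function below $s-\eta$. So all constants near $s$ are congruent to $s$. Since $\mathbb R$ is connected, all constants are congruent.

Every member of the class lies between two constants, and the theorem follows. $\square$

## 4. The group of automorphisms, and proofs of Theorems 1 and 2

Let $G$ be the group of order isomorphisms of $\mathrm{Cvx}(c)$ onto itself, with the topology of pointwise convergence. It contains the *shifts* $\sigma_t\phi=\phi+t$.

**Theorem 7.** *Let $c$ be an admissible cost, not necessarily symmetric. Then $G$ is a locally compact metrizable group, and the following hold.*

1. *There are a continuous homomorphism $\tau:G\to\mathbb R$ with compact kernel $K$, and a continuous monotone function $H:\mathrm{Cvx}(c)\to\mathbb R$, such that $\tau(\sigma_t)=t$, $H(0)=0$ and $H(g\phi)=H(\phi)+\tau(g)$.*
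2. *The center of $G$ contains a continuous one-parameter subgroup $(S_t)$ with $\tau(S_t)=t$.*

*Proof.* **Step One.** We first control automorphisms at large scale. Define

$$P\phi=\sup\{D:\ D\text{ is }\wedge\text{-irreducible and }\phi\not\le D\}=\sup_xD_{x,\phi(x)} .$$

The equality comes from Lemma 3 and (2). The first expression involves only the order, so $P$ commutes with every $g\in G$. The second gives $P\phi\le\phi+2m$ and $(P\phi)(x')\ge\phi(x)+c(x,x')$ for all $x,x'$. Consequently

$$\phi+m_0\le P^2\phi\le\phi+4m,\qquad m_0=\min_{x'}\max_x\big(c(x,x')+c(x',x)\big)>0 .$$

Since $gP^2=P^2g$, every $g\in G$ satisfies

$$g(\phi+4m)\ge g\phi+m_0,\qquad g(\phi+m_0)\le g\phi+4m. \tag{8}$$

Iterating the second inequality yields

$$\|g\phi-g\psi\|\le 4m\big(1+\|\phi-\psi\|/m_0\big). \tag{9}$$

**Step Two.** We show that $G$ is uniformly equicontinuous. Suppose not. Passing to inverses, we find $g_k\in G$, functions $\phi_k,\psi_k$ and $\varepsilon>0$ with

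$$\|g_k\phi_k-g_k\psi_k\|\to0,\qquad\|\phi_k-\psi_k\|\ge\varepsilon .$$

By (9) for $g_k^{-1}$, the numbers $\|\phi_k-\psi_k\|$ are bounded. After composing $g_k$ on the right with a shift, we may assume $\min\phi_k=0$. Along a subsequence, $\phi_k\to\phi$ and $\psi_k\to\psi\ne\phi$. Interchanging the two sequences if necessary, we have $\psi(x)-\phi(x)=3\eta>0$ at some point $x$.

Put $\chi_1=\psi-\eta$ and $\chi_0=\chi_1\wedge(\phi+\eta)$. These two functions differ at $x$. For large $k$,

$$\chi_1\wedge\phi_k\le\chi_0\le\chi_1=\chi_1\wedge\psi_k .$$

Applying $g_k$ and using (1), we get $\|g_k\chi_1-g_k\chi_0\|\le\|g_k\psi_k-g_k\phi_k\|\to0$.

Now declare $\chi\equiv\chi'$ when $\|g_k\chi-g_k\chi'\|\to0$. By (1) this is a congruence, and it identifies $\chi_0$ with $\chi_1$. By Theorem 6 it identifies the constants $0$ and $4m$. This contradicts the first inequality in (8).

**Step Three.** By equicontinuity, and since $\mathrm{Cvx}(c)$ is separable, $G$ is a metrizable topological group. Suppose that $\|g_k0\|\le R$ for all $k$. By (9), both $(g_k)$ and $(g_k^{-1})$ are pointwise bounded. By the Arzelà–Ascoli theorem they converge along a subsequence, and the limits are monotone and inverse to each other. Thus the sets $\{g:\|g0\|\le R\}$ are compact, and $G$ is locally compact.

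Let $\mu$ be a left Haar measure on $G$, and put $E(\phi)=\{g:g0\le\phi\}$. If $g\in E(\phi)\setminus E(\psi)$, then $\min\psi-m\le g0\le\max\phi$. So such differences are relatively compact, and we may define

$$H(\phi)=\int_G\big(1_{E(\phi)}-1_{E(0)}\big)\,d\mu,\qquad \tau(g)=H(g0).$$

The function $H$ is monotone. Since $E(g\phi)=gE(\phi)$, invariance of $\mu$ gives $H(g\phi)=H(\phi)+\tau(g)$. In particular $\tau$ is a homomorphism.

The function $t\mapsto\tau(\sigma_t)$ is additive and monotone. It is non-zero, because $E(1)\setminus E(-1)$ is a neighborhood of the identity. Normalize $\mu$ so that $\tau(\sigma_t)=t$. Then $H(\phi+t)=H(\phi)+t$, so $H$ is $1$-Lipschitz and $\min\phi\le H(\phi)\le\max\phi$. Hence $\tau$ is continuous and $\|g0\|\le|\tau(g)|+m$. Thus $\tau$ is proper, which proves the first assertion.

**Step Four.** We use Iwasawa's theorem [Iw, Theorem 1]: *the automorphism group of a compact group, modulo the inner automorphisms, is totally disconnected.* Conjugation by $\sigma_t$ is a continuous path of automorphisms of $K$ through the identity. All these automorphisms are therefore inner.

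Let $Z$ be the centralizer of $K$ in $G$. We have just shown that $\tau(Z)=\mathbb R$, so $G=KZ$. As $\tau$ is proper, it identifies $Z/(K\cap Z)$ with $\mathbb R$ as a topological group.

The elements of $Z$ on which $\tau$ is rational are thus dense in $Z$. Any two of them lie in a subgroup generated by $K\cap Z$ and one further element of $Z$, and such a subgroup is abelian. So $Z$ is abelian, and hence central in $G=KZ$.

In the Pontryagin dual $\widehat Z$, the annihilator of the compact group $K\cap Z$ is an open subgroup isomorphic to $\mathbb R$. Being divisible and open, it is the image of a continuous homomorphic retraction. The dual of this retraction is a continuous homomorphism $S:\mathbb R\to Z$ with $\tau(S_t)=t$. $\square$

We now bring in the symmetry of the cost.

**Lemma 8.** *If $c,c'$ are symmetric and admissible, then in (5) we have $u=v$, and $a=b$ is constant.*

*Proof.* Let $\theta=v^{-1}u$. Write $\approx$ for equality up to the sum of a continuous function of $x$ and one of $y$. By (5) and the symmetry of both costs, $c'(vx,uy)\approx\lambda c(x,y)$. Substituting $(\theta x,\theta^{-1}y)$ for $(x,y)$ gives

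$$\lambda c(\theta x,\theta^{-1}y)\approx c'(ux,vy)\approx\lambda c(x,y).$$

So $\theta$ is a symmetry of $c$. By Lemma 5 it is induced by some $g\in G$, and after composing with a shift we may take $g\in K$. Since $K$ is compact, $g^{n_k}\to\mathrm{id}$ for some $n_k\to\infty$. Applying this to $D_{x,0}$ shows that $\theta^{n_k}x\to x$ for every $x$.

Setting $y=x$ in (5) gives $b\ge a$. Setting $y=\theta x$ then gives

$$0\le\lambda c(x,\theta x)=a(x)-b(\theta x)\le a(x)-a(\theta x).$$

The sequence $a(\theta^nx)$ is thus non-increasing, and a subsequence tends to $a(x)$. So it is constant, $c(x,\theta x)=0$, and $u=v$. Now (5) on the diagonal gives $a=b$. Finally, (5) shows that $a(y)-a(x)$ is symmetric in $x,y$, so $a$ is constant. $\square$

For a homeomorphism $u$ with $c(ux,uy)=c(x,y)$, put $R_u\phi=\phi\circ u^{-1}$. Then $R_u\in G$ commutes with the shifts, and $\tau(R_u)=H(0)=0$. For symmetric $c$, conjugation by $\mathcal L$ is an automorphism of the group $G$, and

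$$\mathcal LR_u\mathcal L=R_u,\qquad\mathcal L\sigma_t\mathcal L=\sigma_{-t}. \tag{10}$$

*Proof of Theorem 1.* The central element $S_t$ commutes with the shifts. By Lemmas 5 and 8, and since $\tau(S_t)=t$, it has the form $S_t=R_{\alpha_t}\sigma_t$. By (10),

$$\mathcal LS_t^{-1}\mathcal L=R_{\alpha_t}^{-1}\sigma_t ,$$

and this element is central as well. The product of the two is $\sigma_{2t}$. Thus *the shifts are central in $G$*. By Lemmas 5 and 8, every element of $G$ is of the form $R_u\sigma_C$.

Since $\mathcal T\mathcal L\in G$, we have $\mathcal T=R_u\sigma_C\mathcal L$. By (10), $\mathcal T^2=R_{u^2}$. Applying this to the basic functions gives $u^2=\mathrm{id}$, and the formula follows. $\square$

*Proof of Theorem 2.* Put $g_t=\mathcal F^{-1}\sigma'_t\mathcal F$. By the previous proof for $c'$, these elements are central in $G$. By the same proof for $c$, we can write uniquely $g_t=R_{u_t}\sigma_{\kappa(t)}$. Here $t\mapsto u_t$ is a homomorphism, and $\kappa(t)=g_t0$ is additive and strictly increasing. So $\kappa(t)=t/\lambda$ with $\lambda>0$.

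The map $\mathcal F^{-1}\mathcal L'\mathcal F$ conjugates $g_t$ to $g_{-t}$, and it equals $h\mathcal L$ for some $h\in G$. As $g_{-t}$ is central, it follows that $\mathcal Lg_t\mathcal L=g_{-t}$. By (10), $u_t=u_{-t}$, so $u_{2t}=\mathrm{id}$ for all $t$. Hence $\mathcal F(\phi+t)=\mathcal F\phi+\lambda t$, and Lemmas 5 and 8 complete the proof. $\square$

## 5. Examples, a consequence and a remark

**Lemma 9.** *A cost is admissible in each of the following cases.*

1. *$X$ is a closed manifold, $c$ is $C^2$ near the diagonal, and its mixed Hessian is invertible on the diagonal.*
2. *$c=h(d)$ with $h$ increasing and strictly convex, and there is $r_0>0$ with the following property: if $0<d(x,y)<r_0$, then some $x_1\ne x$ satisfies $d(x_1,y)=d(x_1,x)+d(x,y)$.*

*Proof.* We check (T1); the proof of (T2) is the same. Suppose that $y'\ne y$ and that $c(\cdot,y')-c(\cdot,y)$ is minimal at $x$. This function is negative at $y'$, so $c(x,y')<c(x,y)$.

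In the first case, the map $(x,y)\mapsto(x,d_xc(x,y))$ is injective on the diagonal and is a local diffeomorphism along it. It is therefore injective on $N=\{c<\delta\}$ for small $\delta$. If $(x,y)\in N$, then also $(x,y')\in N$. Minimality gives $d_xc(x,y')=d_xc(x,y)$, a contradiction.

In the second case take $N=\{d<r_0\}$. We have $r'=d(x,y')<r=d(x,y)$. With $\varepsilon=d(x_1,x)$, strict convexity gives

$$c(x_1,y')-c(x_1,y)\le h(r'+\varepsilon)-h(r+\varepsilon)<h(r')-h(r).$$

This contradicts minimality. $\square$

The second case covers closed connected Riemannian manifolds, with $r_0$ the injectivity radius. It also covers singular spaces such as finite connected metric graphs without leaves. For $p=2$, the class in the next statement is, up to sign, the class of potentials in McCann's theorem on optimal maps [Mc].

**Corollary 10.** *Let $p>1$, and equip closed connected Riemannian manifolds of positive dimension with the cost $d^p/p$.*

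1. *The order-reversing involutions on the $c$-convex functions are exactly the maps $\phi\mapsto(\mathcal L\phi)\circ u+C$, where $u$ is an isometry with $u^2=\mathrm{id}$.*
2. *Two such manifolds have order isomorphic classes if and only if they are isometric after a constant rescaling.*

*Proof.* The necessity follows from Lemma 9 and Theorems 1 and 2. The sufficiency follows from (10) and Lemma 5. $\square$

**Remark 11.** Admissibility cannot be omitted, and Corollary 10 fails for $p=1$. On $\mathbb R/2\pi\mathbb Z$ with $c=d$, the class consists of all $1$-Lipschitz functions. Use the light-cone coordinates $\xi=s+x$, $\zeta=s-x$. The lifted epigraphs are the closed, non-empty, proper subsets of the plane which are upward closed in both coordinates and invariant under translation by $(2\pi,-2\pi)$.

Let $f$ be any decreasing involution of $\mathbb R$ with $f(r+2\pi)=f(r)-2\pi$. Then $(\xi,\zeta)\mapsto(f(\xi),f(\zeta))$ interchanges epigraphs and hypographs, so it induces an order-reversing involution on the class. This involution sends all constants to constants only if $f(\xi)+f(\zeta)$ depends on $\xi+\zeta$ alone, that is, only if $f$ is affine.

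## 6. Non-symmetric costs and further discussion

Theorem 7 does not use the symmetry of $c$, and it determines the form of order isomorphisms in general. By a *flow of symmetries* we mean a continuous one-parameter group of symmetries, in the sense of Section 2.

**Theorem 12.** *Let $c,c'$ be admissible costs, and let $\mathcal F:\mathrm{Cvx}(c)\to\mathrm{Cvx}(c')$ be an order isomorphism. There are $\lambda>0$, a homeomorphism $u:X\to X'$, continuous functions $a,a'$ on $X,X'$, and flows of symmetries $\alpha_r,\alpha'_r$ of $c,c'$, such that $\mathcal F$ acts on epigraphs by the point map*

$$\big(x,\ a(x)+r\big)\longmapsto\big(x',\ a'(x')+\lambda r\big),\qquad x'=\alpha'_r\,u\,\alpha_{-r}\,x .$$

*If $c$ has no non-trivial flow of symmetries, then $\mathcal F$ is standard.*

*Proof.* By Lemma 4, conjugation by $\mathcal F$ is an isomorphism of topological groups $G\to G'$. The homomorphism $g\mapsto\tau'(\mathcal Fg\mathcal F^{-1})$ is continuous and non-zero, and it vanishes on the compact group $K$. So it equals $\lambda\tau$ with $\lambda\ne0$. Since $\mathcal F\sigma_1\mathcal F^{-1}0\ge0$, we have $\lambda>0$. The function $\tilde H=\lambda H\circ\mathcal F^{-1}$ then satisfies $\tilde H(g'\psi)=\tilde H(\psi)+\tau'(g')$.

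Put $a(x)=-H(D_{x,0})$ and $[x,r]=D_{x,a(x)+r}$, so that $H([x,r])=r$. Define $a'$ and $[x',r]'$ in the same way from $\tilde H$. Then $\mathcal F[x,0]=[ux,0]'$ for a homeomorphism $u$.

If $g\in G$ commutes with the shifts, Lemma 5 gives a symmetry $u_g$ with

$$g[x,r]=[u_gx,\ r+\tau(g)], \tag{11}$$

and the same holds in $G'$. Apply this to the central subgroups $S_t$ and $S'_t=\mathcal FS_t\mathcal F^{-1}$, and call the resulting flows $\alpha_t$ and $\alpha'_t$. Then

$$\mathcal F[x,r]=\mathcal FS_r[\alpha_{-r}x,0]=S'_r[u\alpha_{-r}x,0]'=[\alpha'_ru\alpha_{-r}x,\ \lambda r]' .$$

By (3), this is the first assertion.

Suppose that $c$ has no non-trivial flow of symmetries. Then (11) gives $S_t=\sigma_t$, so the shifts are central in $G$. We may therefore apply (11) to the subgroup $\mathcal F^{-1}\sigma'_{\lambda t}\mathcal F$. Its flow is trivial too, so this subgroup equals $\sigma_t$. Hence $\mathcal F$ is standard. $\square$

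For costs without such flows, this also decides whether a duality exists.

**Corollary 13.** *Let $c$ be admissible, with no non-trivial flow of symmetries. The order-reversing involutions on $\mathrm{Cvx}(c)$ are exactly the maps*

$$(\mathcal T\phi)(y)=\sup_x\big(-k(x,y)-\phi(x)\big), \tag{12}$$

*where $k$ is a symmetric kernel of the form $k(x,y)=c(x,vy)+b(y)$, with $v$ a homeomorphism and $b$ continuous. In particular, the class has a duality if and only if $c$ can be symmetrized in this way.*

*Proof.* Let $\mathcal T$ be an order-reversing involution. By Theorem 12, $\mathcal L\mathcal T:\mathrm{Cvx}(c)\to\mathrm{Cvx}(c^*)$ is standard, and hence so is its inverse $\mathcal T\mathcal L^*$. Thus $(\mathcal T\phi)(y)=\lambda(\mathcal L\phi)(vy)-b(y)$. Since $\mathcal T^2(\phi+t)=\mathcal T^2\phi+\lambda^2t$, we have $\lambda=1$, which gives (12).

In particular $\mathcal TD_{x,s}=-s-k(x,\cdot)$. The equivalence $\mathcal TD_{x,0}\le D_{y,s}\iff\mathcal TD_{y,s}\le D_{x,0}$, together with (2), gives $k(x,y)=k(y,x)$.

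Conversely, such a kernel has the same basic functions as $c$. If it is symmetric, its transform is an involution on their class. $\square$

The flows in Theorem 12 do occur. The following construction is modeled on Zermelo navigation [BRS].

**Example 14.** On the sphere $S^2$ let $c_0(x,y)=|x-y|^2/2=1-\langle x,y\rangle$. Let $\rho_r$ be the rotation through the angle $r/2$ about a fixed axis. The function $r\mapsto r-c_0(x,\rho_ry)$ has derivative at least $1/2$. Let $c(x,y)$ be its unique zero.

Then $c$ is real-analytic, $0\le c\le2c_0$, and $c$ vanishes only on the diagonal. Moreover $c=c_0+O(|x-y|^3)$. So both $c$ and $c_0$ are admissible by Lemma 9. By construction,

$$t-s\le c(x,y)\iff t-s\le c_0(\rho_sx,\rho_ty).$$

Hence $(x,s)\mapsto(\rho_sx,s)$ carries the epigraphs of the basic functions of $c$ onto those of $c_0$. Taking intersections, we obtain an order isomorphism $\mathcal Z:\mathrm{Cvx}(c)\to\mathrm{Cvx}(c_0)$. It satisfies $\mathcal Z\sigma_t\mathcal Z^{-1}=R_{\rho_t}\sigma_t$.

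Let $\mathcal L_0$ be the $c_0$-transform. Then $\mathcal T=\mathcal Z^{-1}\mathcal L_0\mathcal Z$ is an order-reversing involution on $\mathrm{Cvx}(c)$. If it had the form (12) for any kernel at all, we would have $\mathcal T\sigma_t\mathcal T=\sigma_{-t}$. By (10) this would mean $\rho_t=\rho_{-t}$ for all $t$, which is false. Thus a non-symmetric real-analytic admissible cost can carry a duality which is not the transform of any kernel.

We end by explaining how the Euclidean theorem fits into this picture. When the differences of the cost are unbounded, the first steps of [AM1] apply and no group theory is needed.

**Proposition 15.** *Let $c$ be a continuous real function on $X\times X$, where $X$ is now any connected space with more than one point. Assume that $c(\cdot,y')-c(\cdot,y)$ and $c(x',\cdot)-c(x,\cdot)$ are unbounded below whenever $y'\neq y$ and $x'\ne x$. Let the class of $c$ consist of all suprema of basic functions, infinite values being allowed. Then every order isomorphism between two such classes satisfies (4) and (5), for some $\lambda>0$, bijections $u,v$ and real functions $a,b$.*

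*Proof.* Two basic functions are comparable only if they have the same $y$. Hence the basic functions are exactly the elements, other than $-\infty$, below which the class is totally ordered. The dual statements hold for the $D_{x,s}$. Thus $\mathcal FA_{y,t}=A'_{vy,q_y(t)}$ and $\mathcal FD_{x,s}=D'_{ux,p_x(s)}$, where $u,v$ are bijections and $p_x,q_y$ are increasing bijections of $\mathbb R$. By (2), which remains valid here,

$$q_y(s+c(x,y))=p_x(s)+c'(ux,vy).$$

Fix $y\ne y'$. As $x$ varies, $r=c(x,y)-c(x,y')$ takes every real value. So for every $r$ the difference $q_y(t+r)-q_{y'}(t)$ is independent of $t$. By monotonicity, all $q_y$, and then all $p_x$, are affine with a common slope $\lambda>0$. We conclude as in Lemma 5. $\square$

For $c=c'=|x-y|^2/2$ on $\mathbb R^n$, equation (5) gives $\langle ux-u0,vy-v0\rangle=\lambda\langle x,y\rangle$. So $u$ and $v$ are affine, and one recovers the classification in [AM1]. The proposition also applies to $d^p$, $p>1$, on Hadamard manifolds, where any two points lie on a geodesic line. We do not treat general non-compact manifolds, or manifolds with boundary, where (T1) and (T2) may fail.
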